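# ON THE CONNECTEDNESS OF THE SUBLEVEL SETS OF THE FULLY COMPLEX TANH NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study complex-valued neural networks with the meromorphic activation function $\tanh z$, trainable thresholds and a convex differentiable loss. For an $L$–$H$–$M$ network and $N$ inputs in general position, every sublevel set $\{E<c\}$ of the error is connected, whatever the targets, if $H\min(L,N)>(M+1)N$. For deeper networks this holds for arbitrary distinct inputs, with $L$ and $H$ the widths of the last two hidden layers. In a three-layered network with one output, inputs in general position and twice the required width, the global minima form a connected set and can be reached from every parameter without increasing the error. For split-type and real-valued $L$–$H$–$1$ networks, connectedness fails on an open set of training data whenever $2\le H\le (N-2L)/6$.

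## 1. INTRODUCTION

One reason for interest in complex-valued neural networks is the hope that their learning meets fewer obstacles than that of real-valued ones. Fukumizu and Amari [3] showed that duplicating a hidden neuron of a real-valued network can produce local minima. Nitta [11,12] studied the same construction for the split activation function $\tanh(\mathrm{Re}\,z)+i\tanh(\mathrm{Im}\,z)$. He observed that the set of constant error is then larger and in general contains non-critical points, so that saddle points arise instead. Liu [5] excluded spurious local minima for complex networks with quadratic activation, and conjectured the same for $\tanh z$.

Such results leave open whether the error function has separate valleys. A point that escapes from a saddle may still be enclosed by a ridge, and a valley that runs to infinity need not contain a critical point [7]. The global question is whether the sublevel sets of the error are connected.

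For real-valued networks, the general guarantees require about one hidden neuron for each of the $N$ training patterns [8,9,14], and examples show that this cannot be avoided in general [9,13]. Widths of order $\sqrt N$ suffice to connect particular solutions of deep networks, under assumptions on their features [10]. Yet about $2N/L$ hidden neurons already fit all targets on generic inputs of dimension $L$ [6].

This paper shows that the gap between fitting and connectedness shrinks to a constant factor for the fully complex activation function $\tanh z$ [4], with trainable thresholds and a convex differentiable loss. We prove four results, of which the first three hold for all targets.

1. For an $L$–$H$–$M$ network and inputs in general position, every set $\{E<c\}$ is connected if $H\min(L,N)>(M+1)N$ (Theorem 1). When $M\ll L\ll N$, this is within a factor of about $(M+1)/M$ of the width needed just to fit all targets.
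2. The same holds at any greater depth, for any distinct inputs, if the last two hidden layers have widths $L$ and $H$ satisfying this inequality (Theorem 2). Widths of order $\sqrt{MN}$ are therefore enough when $M\le N$.
3. For the three-layered network of result 1 with one output and twice the width, the global minima form a connected set. Every parameter is joined to it by a path of non-increasing error, and all local minima are global (Theorem 3).
4. For the split activation function of [11], and for real-valued networks, result 1 with one output is false whenever $2\le H\le(N-2L)/6$ (Theorem 4).

As in [11], we move along a set on which the outputs are constant, but we follow it far from the starting point. The maximum principle forces it to approach parameters at which several neurons have cancelling poles at one pattern. There the problem reduces to one with a pattern fewer, which permits an induction. The use of one neuron for $L$ patterns recalls Baum's construction [1].

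## 2. THE COMPLEX-VALUED NEURAL NETWORK

This section fixes the model and the notation. The symbol $|\cdot|$ denotes the maximum norm.

The poles of $\tanh$ form the set $\mathcal P=i\pi(\mathbb Z+\frac12)$, and $\tanh(p+s)=1/\tanh s$ for $p\in\mathcal P$. Put $\delta(\zeta)=\min(1,\mathrm{dist}(\zeta,\mathcal P))$. Then

$$|\tanh\zeta|\le C\,\delta(\zeta)^{-1},\qquad |\tanh'\zeta|\le C\,\delta(\zeta)^{-2},\tag{1}$$

and the reverse inequalities hold, with another positive constant, when $\delta(\zeta)<1$. The derivative $\tanh'$ has no zeros. The map $\tanh:\mathbb C\setminus\mathcal P\to\mathbb C\setminus\{\pm1\}$ is a covering with group $i\pi\mathbb Z$, and a small loop around $1$ lifts to a path from $\zeta$ to $\zeta\pm i\pi$.

The $L$–$H$–$M$ network computes

$$f(x;\theta)=\nu_0+\sum_{j=1}^H\nu_j\tanh(w_j^Tx+b_j),\tag{2}$$

where $w_j\in\mathbb C^L$, $b_j\in\mathbb C$ and $\nu_0,\nu_j\in\mathbb C^M$. Given training data $(x_n,y_n)$, $1\le n\le N$, let $\Theta$ be the open set of parameters $\theta$ for which no neuron has a pole at any $x_n$. All paths of parameters are taken in $\Theta$. Define

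$$F(\theta)=\big(f(x_n;\theta)\big)_{n=1}^N\in\mathbb C^{MN},\qquad E(\theta)=\sum_{n=1}^N l\big(y_n,f(x_n;\theta)\big).\tag{3}$$

The loss $l(y,\cdot)\ge0$ is convex and differentiable in the real sense, and vanishes exactly at $y$. The square error is an example. The inputs are *in general position* if any $\min(L+1,N)$ of them are affinely independent.

**Definition 1** *A continuous map into $\mathbb C^m$ is called connecting if it is onto and the inverse image of every connected open set is connected.*

For a map that is onto, it suffices to check polydiscs, because any two points of a connected open set are linked by a chain of overlapping polydiscs in it. If $F$ is connecting, then $\min E=0$. Moreover each set $\{E<c\}$ is then path-connected, since it is the inverse image of a convex open set.

We use the following standard facts on complex analytic sets [2].

- Removing a nowhere dense analytic subset from a connected complex manifold leaves it connected.
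- Imposing $k$ holomorphic equations lowers the local dimension by at most $k$.
- The source of a holomorphic map has dimension at most that of the target plus the largest dimension of a fiber. The image has dimension at most that of the source.
- Analytic sets are locally path-connected. An irreducible one is connected, and a non-constant holomorphic function on it is open.
- A compact analytic subset of $\mathbb C^m$ is finite.

## 3. SUBLEVEL SETS OF THE COMPLEX-VALUED NEURAL NETWORK

We first hold the output weights and the thresholds fixed, and describe each hidden neuron by the vector of its $N$ net inputs. The fixed parameters are released in Section 3.3.

### 3.1. A hierarchical structure based on the poles

This section introduces a class of maps that is stable under the removal of a pattern.

**Definition 2** *An affine subspace $V\subset\mathbb C^N$ of dimension $d$ is called admissible if the following conditions hold.*

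(A1) *Any $d$ of the $N$ coordinates form a coordinate system on $V$.*

(A2) *There are $c_0\in(0,1]$ and $\kappa>0$ such that every $z\in V$ has at most $d$ coordinates with $\delta(z_n)<c_0(1+|z|)^{-\kappa}$.*

In particular, at most $d$ coordinates of a point of $V$ are poles.

**Proposition 1** *Let $V$ be admissible of dimension $d$.*

(i) *If $d\ge1$, fixing $z_n=p\in\mathcal P$ and deleting this coordinate gives an admissible subspace of $\mathbb C^{N-1}$ of dimension $d-1$.*

(ii) *If $d<N$, deleting a coordinate maps $V$ bijectively onto an admissible subspace of $\mathbb C^{N-1}$.*

(iii) *If poles are prescribed for at most $d$ coordinates, some point of $V$ has these poles and no others.*

*Proof.* In (i) and (ii), (A1) is inherited. The shortened vector $z'$ satisfies $1+|z|\le C(1+|z'|)$, so (A2) holds with a smaller $c_0$. In (i), the deleted coordinate accounts for one of the $d$ exceptions.

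If exactly $d$ poles are prescribed, (iii) follows from (A1) and (A2). If fewer are prescribed, every other coordinate is non-constant on the resulting affine space, and only countably many hyperplanes have to be avoided. (Q.E.D.)

**Definition 3** *A system consists of admissible subspaces $V_1,\dots,V_H\subset\mathbb C^N$, of dimensions $d_1,\dots,d_H$, and, for each pattern $n$, vectors $\nu_{1n},\dots,\nu_{Hn}\in\mathbb C^{M_n}$ of which any $M_n$ are linearly independent. Here $M_n\ge0$. The output map $G$ of the system is*

$$G_n(z)=\sum_{j=1}^H\nu_{jn}\tanh z_{jn}\qquad(1\le n\le N).\tag{4}$$

*It is defined on the set $V^\circ$ of points of $V=\prod_jV_j$ with no coordinate in $\mathcal P$, and takes values in $Y=\prod_n\mathbb C^{M_n}$.*

We enlarge the graph of $G$ by allowing poles that cancel.

**Definition 4** (i) *Let $X$ be the set of $(z,y)\in V\times Y$ such that, for each $n$, one of the following holds:*

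- *no $z_{jn}$ is a pole, and $y_n=G_n(z)$;*
- *$z_{jn}$ is a pole for exactly $M_n+1$ neurons $j$, and $y_n$ is arbitrary.*

*For $U\subset Y$, put $X_U=\{(z,y)\in X\mid y\in U\}$.*

(ii) *Let $J$ be a set of $M_n+1$ neurons with $d_j\ge1$, and let $p=(p_j)\in\mathcal P^J$. The set*

$$W(n,J,p)=\{(z,y)\in X\mid z_{jn}=p_j\ \ (j\in J)\}\tag{5}$$

*is called a wall of the pattern $n$.*

(iii) *A pole assignment is a choice of a set $J_n$ of $M_n+1$ neurons for every $n$, such that each neuron $j$ is used at most $d_j$ times.*

Pole assignments will be obtained by the following *dealing rule*. Given $k$ patterns and integers $0\le e_j\le k$, list the neurons in order, repeating neuron $j$ exactly $e_j$ times. Deal the entries cyclically to the $k$ patterns. No pattern receives the same neuron twice.

**Proposition 2** *$X$ is a complex manifold, and its points outside the graph of $G$ form a nowhere dense analytic subset. If $(J_n)$ is a pole assignment, then $G$ is onto, and for any choice of poles the $N$ walls determined by the $J_n$ have a common point over every $y\in Y$.*

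*Proof.* Fix a point of $X$, and call a pattern *polar* if it carries poles there. Let $n$ be polar, with neurons $j_0,\dots,j_{M_n}$. Put $t_a=\tanh z_{j_an}$ and $s_{na}=1/t_a$. By (A1) and (A2), the functions $s_{na}$ of all the polar patterns are part of a local coordinate system on $V$.

Write $\nu_{j_0n}=-\sum_{a\ge1}c_a\nu_{j_an}$. Every $c_a$ is non-zero by the independence assumption. Away from the poles, $y_n=G_n(z)$ is equivalent to $t_a=c_at_0+g_a(z,y)$ for $1\le a\le M_n$, with $g_a$ holomorphic near our point. Equivalently,

$$s_{na}=\frac{s_{n0}}{c_a+g_a(z,y)\,s_{n0}}\qquad(1\le a\le M_n).\tag{6}$$

When $s_{n0}=0$, eqn (6) says that all $M_n+1$ neurons have poles, and imposes nothing on $y_n$. Hence $X$ is locally defined by eqn (6) for the polar patterns and by $y_n=G_n(z)$ for the others.

The implicit function theorem solves these equations for their left-hand sides. Thus $X$ is a manifold, and the $s_{n0}$ and $y_n$ of the polar patterns are among its local coordinates. The complement of the graph is locally $\{\prod_ns_{n0}=0\}$.

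Given a pole assignment, Proposition 1 (iii) provides $z$ with exactly the prescribed poles. Then $(z,y)\in X$ for every $y$. Keeping $y$ fixed and making all $s_{n0}$ small and non-zero gives a point of $G^{-1}(y)$. (Q.E.D.)

It follows that, for open $U$, the set $G^{-1}(U)$ is connected if and only if $X_U$ is.

### 3.2. Approach to the poles

This section shows that a wall can be reached from any point with an arbitrarily small change of the outputs.

**Lemma 1** *Let $Z$ be a closed irreducible analytic subset of $(\mathbb C\setminus\mathcal P)^m$ of positive dimension. Then, for every $K>0$,*

$$\inf_{z\in Z}\ (1+|z|)^K\min_a\delta(z_a)=0.\tag{7}$$

*Proof.* We may assume that $K$ is an integer. Suppose that the infimum is positive. Then $Z$ is closed in $\mathbb C^m$.

Let $q$ be a polynomial of degree $mK+1$ whose roots are distinct points of $\mathcal P$. It satisfies $|q(\zeta)|\ge c\,\delta(\zeta)(1+|\zeta|)^{mK+1}$ with $c>0$. Therefore

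$$\Big|\prod_{a=1}^mq(z_a)\Big|\ge c'(1+|z|)\qquad(z\in Z)\tag{8}$$

with $c'>0$. The reciprocal of this product is holomorphic on $Z$ and attains its maximum modulus, so it is constant. By eqn (8), $Z$ is then compact, which is impossible in positive dimension. (Q.E.D.)

**Lemma 2** *Let $k>m\ge1$ and $y,v_1,\dots,v_k\in\mathbb C^m$, with any $m$ of the $v_a$ linearly independent. There is $c>0$ such that, if $\sum_at_av_a=y$ and $T=\max_a|t_a|$ is large enough, then $|t_a|\ge cT$ for at least $m+1$ indices.*

*Proof.* By independence, the $m$ terms with the largest $|t_a|$ add up to a vector of norm at least $c'T$. The remaining terms must cancel it up to the fixed vector $y$. (Q.E.D.)

**Proposition 3** *Suppose that $M_n=M\ge1$ for all $n$ and $\sum_jd_j>MN$. For every open $U\subset Y$, every connected component of $X_U$ meets a wall.*

*Proof.* The component contains a point $(z^0,y)$ of the graph. Let $Z$ be an irreducible component of $G^{-1}(y)$ through $z^0$. It is connected and has positive dimension.

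Take $c_0$ and $\kappa$ common to all $V_j$, and let $\varepsilon>0$ be small. By Lemma 1 there is $z\in Z$ such that

$$\delta_*:=\min_{j,n}\delta(z_{jn})\le\varepsilon R^{-2\kappa},\qquad R=1+|z|.\tag{9}$$

The constants below do not depend on $\varepsilon$ or $z$.

Let the minimum be attained at the pattern $n$, and put $t_j=\tanh z_{jn}$. By eqn (1) and Lemma 2, there is a set $J$ of $M+1$ neurons with $|t_j|\ge c/\delta_*$. For $j\in J$, the coordinate $z_{jn}$ is within $C\delta_*$ of a pole $p_j$.

Take a relation $\sum_{j\in J}c_j\nu_{jn}=0$ with all $c_j\ne0$. Choose a complex number $\omega\neq0$ whose argument differs from that of each $-t_j/c_j$ by at least $\pi/(M+1)$. Put

$$t_j(\tau)=t_j+\tau\omega c_j\qquad(j\in J,\ \tau\ge0).\tag{10}$$

Then $|t_j(\tau)|\ge|t_j|\sin(\pi/(M+1))$. Hence $\tanh z_{jn}(\tau)=t_j(\tau)$ defines a path that starts at $z_{jn}$, stays within $C\delta_*$ of $p_j$, and tends to $p_j$ as $\tau\to\infty$. The output $G_n$ is constant along this motion.

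We extend the motion to the whole vector $z_j$, for $j\in J$. By (A2), at most $d_j$ of its coordinates have $\delta<c_0R^{-\kappa}$, and for small $\varepsilon$ the $n$-th is one of them. In particular $d_j\ge1$. Include these coordinates in a set of exactly $d_j$ coordinates, and hold all of that set fixed except the $n$-th. By (A1), this determines $z_j(\tau)\in V_j$.

The remaining coordinates move by at most $C\delta_*$, so they keep $\delta\ge c_0R^{-\kappa}/2$. By eqns (1) and (9), their hyperbolic tangents change by at most $C\delta_*R^{2\kappa}\le C\varepsilon$. The neurons outside $J$ do not move.

Thus $|G(z(\tau))-y|\le C\varepsilon$ for all $\tau$. For small $\varepsilon$, the path $(z(\tau),G(z(\tau)))$ stays in $X_U$ and converges to a point of $W(n,J,p)\cap X_U$. (Q.E.D.)

### 3.3. Connectedness of the sublevel sets

This section carries out the induction and applies it to networks.

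**Proposition 4** *If $M_n=M$ for all $n$ and*

$$\sum_{j=1}^Hd_j>(M+1)N,\tag{11}$$

*then $G$ is connecting.*

*Proof.* The dealing rule gives a pole assignment, so $G$ is onto. We prove connectedness over a polydisc $U$ by induction on $M+N$. For $M=0$, the claim is that $V^\circ$ is connected, which holds because its complement is a proper analytic subset of $V$. Let $M\ge1$.

*Case 1: some $d_j$ equals $N$.* Say $V_H=\mathbb C^N$. Choose output coordinates in which each $\nu_{Hn}$ is the last basis vector. Let $G'$ and $G''$ consist of the first $M-1$ components and the last component, respectively, of the output of the other neurons at each pattern. Write $U=U'\times U''$ accordingly.

The map $G'$ belongs to a system with $M-1$ outputs and total dimension greater than $MN$. By induction, $B=G'^{-1}(U')\times U''$ is connected. On $B$ define

$$t(z',y'')=y''-G''(z')\in\mathbb C^N.$$

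The subset $B^*$ on which no $t_n$ equals $\pm1$ is also connected.

A point of $G^{-1}(U)$ is a point of $B^*$ together with a solution of $\tanh z_{Hn}=t_n$ for all $n$. So $G^{-1}(U)$ is a covering of $B^*$, and the commutative group $i\pi\mathbb Z^N$ permutes its components transitively. It suffices to show that each of the $N$ generators preserves a component.

Fix $n$. Consider the system of the first $H-1$ neurons that retains all $M$ outputs at the pattern $n$ and the first $M-1$ outputs elsewhere. Its total dimension is at least $MN+1$. Dealing from the pattern $n$ gives a pole assignment, so its output map is onto. Hence $t_n=1$ at some point of $B$.

By a small change of the other components of $y''$, we may assume that no other $t_{n'}$ equals $\pm1$ at this point. A small circle in the variable $y''_n$ around it lifts to a path that changes $z_{Hn}$ by $\pm i\pi$ and changes nothing else. This settles Case 1.

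*Case 2: all $d_j\le N-1$.* Then $N\ge2$. We first show that every set $W(n,J,p)\cap X_U$ is connected.

Apply Proposition 1 (i) to the neurons in $J$ and Proposition 1 (ii) to the others. This gives a system with $N-1$ patterns and total dimension $\sum_jd_j-(M+1)$, which again satisfies eqn (11). Denote its manifold by $\hat X$, and write $U=U_n\times\hat U$. By induction, $\hat X_{\hat U}$ is connected.

The set $W(n,J,p)\cap X_U$ is obtained from $U_n\times\hat X_{\hat U}$ by removing the points at which $z_{jn}\in\mathcal P$ for some $j\notin J$. On $V_j$, the coordinate $z_{jn}$ is either non-constant or a constant outside $\mathcal P$. The removed set is therefore analytic and nowhere dense, and connectedness follows.

Next consider two walls $W(n,J,p)$ and $W(n,J',p')$ with $|J\cup J'|\le M+2$. Put $e_j=d_j-1$ for $j\in J\cup J'$ and $e_j=d_j$ otherwise. Then

$$0\le e_j\le N-1,\qquad\sum_je_j\ge(M+1)(N-1).\tag{12}$$

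The dealing rule gives sets $J_{n'}$ of $M+1$ neurons for all $n'\ne n$. Fix poles for them. Together with either $J$ or $J'$, these sets form a pole assignment. By Proposition 2, both of our walls meet, inside $X_U$, the chosen wall of each pattern $n'\neq n$.

Any two possible sets $J$ are linked by exchanging one neuron at a time. Hence, over $U$, all walls of the pattern $n$ lie in one component of $X_U$, and this component contains a wall of every other pattern. Since $n$ was arbitrary, it contains all the walls over $U$. By Proposition 3, there is no other component. (Q.E.D.)

The next lemma shows that a dense connected set of thresholds makes the neurons of a network admissible.

**Lemma 3** *Let the inputs be in general position, and let any $d=\min(L,N)$ of them be linearly independent. There is a dense connected set of $b\in\mathbb C$ for which*

$$V(b)=\{(w^Tx_n+b)_{n=1}^N\mid w\in\mathbb C^L\}$$

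*is admissible of dimension $d$.*

*Proof.* (A1) follows from the linear independence, and (A2) is trivial if $N\le L$. Let $N>L$.

For each set $I$ of $L+1$ patterns, affine independence gives numbers $\alpha_n$ with $\sum_I\alpha_nx_n=0$ and $\sum_I\alpha_n=1$. Thus $\sum_I\alpha_nz_n=b$ on $V(b)$. With $\kappa=L+2$, call $b$ *good* if, for every $I$,

$$\inf_{p\in\mathcal P^I}(1+|p|)^\kappa\Big|b-\sum_{n\in I}\alpha_np_n\Big|>0.\tag{13}$$

Suppose that $b$ is good and that $z\in V(b)$ has $\delta(z_n)\le\eta<1$ for all $n\in I$. Applying eqn (13) to the nearest poles gives $\eta\ge c(1+|z|)^{-\kappa}$. This proves (A2).

The series $\sum_{p\in\mathcal P^I}(1+|p|)^{-\kappa}$ converges, so the values that are not good can be covered by discs of arbitrarily small total radius. Good values are therefore dense, and almost every real line through a good value consists of good values. Any two good values are joined along two such lines. (Q.E.D.)

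**Lemma 4** *Let $\Omega$ be open in a product $T\times S$. If the slices of $\Omega$ over a dense connected subset $T_0\subset T$ are non-empty and connected, then $\Omega$ is connected.*

*Proof.* Suppose that $\Omega$ is the disjoint union of two non-empty open sets. Their projections to $T$ are open, both meet $T_0$, and together they cover $T_0$. Some point of $T_0$ thus lies in both, and its slice is disconnected. (Q.E.D.)

**Theorem 1** *Let the inputs of the $L$–$H$–$M$ network be in general position, and let*

$$H\min(L,N)>(M+1)N.\tag{14}$$

*Then $F$ is connecting. In particular, for all targets, $\min E=0$ and every set $\{E<c\}$ with $c>0$ is path-connected.*

*Proof.* A translation of the inputs is absorbed by the thresholds. Place the origin outside the affine span of every set of $\min(L,N)$ inputs, so that Lemma 3 applies.

Let $T_0$ be the set of $(\nu_0,\nu_1,\dots,\nu_H,b_1,\dots,b_H)$ such that any $M$ of $\nu_1,\dots,\nu_H$ are independent and every $b_j$ lies in the set of Lemma 3. It is dense and connected.

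For a point of $T_0$, the map $F-\nu_0$, as a function of $w_1,\dots,w_H$, is an affine surjection onto $\prod_jV(b_j)$ followed by the output map of a system. By eqn (14) and Proposition 4, it is connecting. Now apply Lemma 4 to $\Omega=F^{-1}(U)$ for each non-empty connected open $U$. (Q.E.D.)

The map $F$ cannot be onto unless the number of parameters, $H(L+M+1)+M$, is at least $MN$. Comparison with eqn (14) gives the factor $(M+1)/M$ mentioned in Section 1.

For deeper networks we need one more lemma.

**Lemma 5** *If the inputs are distinct, the vectors $(\tanh(w^Tx_n+b))_{n=1}^N$ span $\mathbb C^N$ as $(w,b)$ ranges over any non-empty open set on which they are defined.*

*Proof.* A linear relation among the components would hold identically. Choose $w$ with $w^T(x_n-x_{n'})\notin i\pi\mathbb Z$ for all $n\ne n'$. As functions of $b$, the components then have disjoint sets of poles, so the relation is trivial. (Q.E.D.)

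**Theorem 2** *Consider a fully connected network with two or more hidden layers of $\tanh$ neurons, thresholds in all layers, and $M$ linear outputs. Let its last two hidden layers have widths $L$ and $H$ satisfying eqn (14). The input dimension and the other widths are arbitrary. Then the conclusions of Theorem 1 hold for any $N$ distinct inputs.*

*Proof.* Let $T$ be the set of pole-free parameters of the layers below the last hidden layer. It is built layer by layer by removing proper analytic subsets, so it is a connected manifold.

Suppose that a layer of width $r$ receives distinct inputs, and take $k\le r+1$ patterns. By Lemma 5, the vector $(1,\dots,1)\in\mathbb C^k$ can be completed to a basis by the outputs of $k-1$ neurons. Hence the outputs of the layer are in general position, and in particular distinct, outside a proper analytic subset of its parameters.

By induction on the layers, the outputs of the layer of width $L$ are in general position at some point of $T$. They are therefore in general position on the complement $T_0$ of a proper analytic subset of $T$. Theorem 1 applies to the remaining parameters over each point of $T_0$, and Lemma 4 completes the proof. (Q.E.D.)

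### 3.4. Global minima and descent paths

Theorem 1 joins any two parameters by a path on which the error exceeds the larger of its end values by arbitrarily little. This section removes the excess for the $L$–$H$–$1$ network. A point is called *regular* for a map into $\mathbb C^N$ if the Jacobian has rank $N$ there.

**Proposition 5** *Let the inputs be in general position, let $hL\ge2N$, and fix non-zero $\nu_1,\dots,\nu_h\in\mathbb C$. Then the regular points are dense in every fiber of the map*

$$(w_j,b_j)_{j=1}^h\longmapsto\Big(\sum_{j=1}^h\nu_j\tanh(w_j^Tx_n+b_j)\Big)_{n=1}^N.$$

*Proof.* A point is not regular exactly when there is $\mu\in\mathbb C^N\setminus\{0\}$ such that every $(w_j,b_j)$ belongs to

$$C_\mu=\Big\{(w,b)\ \Big|\ \sum_n\mu_n\tanh'(w^Tx_n+b)\,(1,x_n)=0\Big\}.\tag{15}$$

We claim that $\dim C_\mu\le1$. Discard the patterns with $\mu_n=0$, which can only enlarge the domain. If at most $L+1$ patterns remain, $C_\mu$ is empty, because the vectors $(1,x_n)$ are independent and $\tanh'$ has no zeros.

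Otherwise, suppose that $C_\mu$ has an irreducible component of dimension at least 2. For a generic choice of the origin of the input space, Lemma 3 applies and the threshold $b$ is non-constant on this component. Then $b$ takes a value for which $V(b)$ is admissible. The corresponding slice is a closed analytic subset of the pole-free part of $V(b)$, of positive dimension.

By Lemma 1, for every $\varepsilon>0$ the slice contains a point $z$ with $\delta_*=\min_n\delta(z_n)\le\varepsilon(1+|z|)^{-\kappa}$. Apply Lemma 2 to eqn (15), with the vectors $\mu_n(1,x_n)\in\mathbb C^{L+1}$. By eqn (1), at least $L+2$ coordinates satisfy $\delta(z_n)\le C\delta_*$. For small $\varepsilon$ this contradicts (A2), and the claim follows.

Up to a scalar, $\mu$ varies in a projective space of dimension $N-1$. The non-regular points thus form an analytic set of dimension at most $N-1+h$. Every fiber has dimension at least $h(L+1)-N\ge N+h$ at each of its points. (Q.E.D.)

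**Theorem 3** *Let $M=1$, and let the inputs of the three-layered network be in general position. Let $h$ be the least integer with $h\min(L,N)>2N$, and let $H\ge2h$. Then the following hold for all targets.*

(i) *Every set $\{E\le c\}$ with $c\ge0$ is path-connected. In particular, so is the set of global minima.*

(ii) *Every parameter is joined to a parameter of zero error by a path along which $E$ never increases.*

(iii) *Every local minimum of $E$ is a global minimum.*

*Proof.* Let $\gamma:[0,1]\to\mathbb C^N$ be any path, and let $F(\theta)=\gamma(0)$ and $F(\theta')=\gamma(1)$. We construct a path from $\theta$ to $\theta'$ whose output first rests at $\gamma(0)$, then traces $\gamma$, and finally rests at $\gamma(1)$. Since $F$ is onto and the loss is convex, taking line segments for $\gamma$ proves (i) and (ii).

First we use the redundancy studied in [3,11]. If $\nu_j=0$, move $(w_j,b_j)$ to the weights and threshold of another neuron $k$, avoiding poles. Then move along $\nu_j+\nu_k=\text{const}$ until both output weights are non-zero. The output does not change, so we may assume that all output weights of $\theta$ and $\theta'$ are non-zero.

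Let $\beta$ denote the parameters of the last $h$ neurons and $\alpha$ the others, so that $F=F_1(\alpha)+F_2(\beta)$. By Theorem 1, $F_1$ is connecting. By Proposition 5, after moving within fibers of $F_2$, we may assume that the $\beta$-parts of $\theta$ and $\theta'$ are regular for $F_2$. The regular points form the complement of a proper analytic subset, so these two parts are joined by a path $\beta(t)$ of regular points.

Let $D(t)$ be the Jacobian of $F_2$ at $\beta(t)$. Apply the inverse function theorem to $v\mapsto F_2(\beta(t)+D(t)^*v)$. By compactness, there are $\varepsilon>0$ and a continuous map $\beta(t,e)$ with

$$\beta(t,0)=\beta(t),\qquad F_2(\beta(t,e))=F_2(\beta(t))+e\qquad(|e|<\varepsilon).\tag{16}$$

Put $a(t)=\gamma(t)-F_2(\beta(t))$. Divide $[0,1]$ into intervals, each mapped by $a$ into an open ball of diameter less than $\varepsilon$. At each division point $t_k$, choose a point of $F_1^{-1}(a(t_k))$, using the given ones at $0$ and $1$. Join consecutive choices within the inverse image of the corresponding ball.

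This gives a path $\alpha(t)$ for which $e(t)=a(t)-F_1(\alpha(t))$ has norm less than $\varepsilon$ and vanishes at both ends. By eqn (16), the path $(\alpha(t),\beta(t,e(t)))$ has output exactly $\gamma(t)$, as required.

For (iii), we use the observation of [3] that every nearby point with the same error as a local minimum is also a local minimum. If all output weights are non-zero, Proposition 5 gives such a point that has the same output and is regular. The gradient of the loss with respect to the output then vanishes. If some $\nu_j=0$, the derivative of $E$ with respect to $\nu_j$ vanishes for all $(w_j,b_j)$ in an open set, and Lemma 5 gives the same conclusion. By convexity, the minimum is global in both cases. (Q.E.D.)

### 3.5. Comparison with split-type and real-valued networks

This section shows that complex weights alone do not give Theorem 1. The construction controls each further input coordinate by two additional patterns, in the spirit of [13].

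**Theorem 4** *Consider the $L$–$H$–$1$ network (2) with the square error and with $\tanh z$ replaced by $\tanh(\mathrm{Re}\,z)+i\tanh(\mathrm{Im}\,z)$. If $H\ge2$ and $N\ge6H+2L$, there is a non-empty open set of training data for which some set $\{E<c\}$ is disconnected. The same holds for the real-valued $\tanh$ network with real data.*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_L$ be the standard basis. Define $\theta_*$ by $\nu_0=0$, $\nu_j=1$, $w_j=\mathbf e_1$ and $b_j=j(1+i)$. The targets will be the outputs of $\theta_*$.

Put $T_j(u)=\tanh(u+j)$. The functions $1,T_j,T_j',uT_j'$ $(1\le j\le H)$ are linearly independent. Indeed, their continuations to $\mathbb C$ have disjoint poles for different $j$. The double poles exclude $T_j'$ and $uT_j'$ from any relation, and the simple poles then exclude $T_j$.

On inputs $x=(u+iv)\mathbf e_1$, the output depends only on $\nu_0,\nu_j,w_{j1},b_j$, that is, on $6H+2$ real parameters. Denote a variation of them by dots. The real part of the resulting first variation of the output at $\theta_*$ is

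$$\mathrm{Re}\,\dot\nu_0+\sum_j\Big[\mathrm{Re}\,\dot\nu_j\,T_j(u)-\mathrm{Im}\,\dot\nu_j\,T_j(v)+\big(u\,\mathrm{Re}\,\dot w_{j1}-v\,\mathrm{Im}\,\dot w_{j1}+\mathrm{Re}\,\dot b_j\big)T_j'(u)\Big].$$

If it vanishes for all $u$ and $v$, every variation appearing in it is zero. The imaginary part then equals $\mathrm{Im}\,\dot\nu_0+\sum_j\mathrm{Im}\,\dot b_j\,T_j'(v)$, which vanishes only if the remaining variations are zero. Hence we can choose at most $6H+2$ such inputs, including $0$, whose outputs determine these parameters locally.

Add the $2L-2$ inputs $\pm\mathbf e_k$, $2\le k\le L$, and choose any remaining inputs arbitrarily. A parameter of zero error near $\theta_*$ has the same $\nu_0,\nu_j,w_{j1},b_j$ as $\theta_*$, and satisfies

$$f(\mathbf e_k)+f(-\mathbf e_k)-2f(0)=0\qquad(2\le k\le L).\tag{17}$$

Since $\tanh''(j)<0$, we have $T_j(s)+T_j(-s)-2T_j(0)<0$ for small real $s\ne0$. The real and imaginary parts of eqn (17) therefore force $w_{jk}=0$ for all $j$.

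Thus $\theta_*$ is an isolated zero of $E$. Exchanging two neurons gives another zero $\theta_*'$. Take a small sphere around $\theta_*$ that separates it from $\theta_*'$ and on which $E\ge2c>0$. For all nearby training data, $E>c$ on the sphere, while $E<c$ at $\theta_*$ and $\theta_*'$.

The real-valued case is obtained by omitting all imaginary parts. (Q.E.D.)

The open set in Theorem 4 contains inputs in general position. For example, let $L=100$, $M=1$ and $N=10000$. The fully complex network has connected sets $\{E<c\}$ on all such data once $H\ge201$. The split-type and real-valued networks can fail to have them for every $H$ from $2$ to $1633$.

## 4. CONCLUSIONS

For the fully complex $\tanh$ network and a convex loss, the sets $\{E<c\}$ are connected under the width condition (14). This requires inputs in general position when there is one hidden layer, and only distinct inputs when there are more. With one hidden layer, one output and twice the width, zero error can be reached from every parameter without any increase of the error. Theorems 1–3 also hold for the complex logistic function and for $\tan z$, which differ from $\tanh z$ by affine changes of argument and value. Theorem 4 shows that the split activation function does not share this advantage.

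The paths constructed here may pass close to poles, and no claim is made that gradient descent follows them. Bounds on their length, and the question whether $M+1$ in eqn (14) can be replaced by $M$, remain open.
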